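\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Online Task Assignment with Rejection Budgets:\\ The Optimal Competitive Ratio Is $1/2-e^{-\Theta(k)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online task assignment model of Wu, Bao and Ge. Tasks arrive independently from known distributions, machines are reusable, and a machine that rejects a task pays a penalty, depending on the processing level, out of its budget. The benchmark knows the arrivals in advance, but not the rejections or processing times. With unlimited budgets the optimal competitive ratio is $1/2$, yet the published guarantee $\Delta/(3\Delta-1)$ for budget $\Delta$ tends to $1/3$. Let $k$ be the budget divided by the largest penalty that is smaller than the budget. We prove that, for every common finite budget and every nondecreasing list of penalties, the optimal ratio is $1/2-e^{-\Theta(k)}$, and that it is exactly $1/2$ if no penalty is smaller than the budget. The constants in the exponent are absolute, but our two bounds on them are far apart. The algorithm runs in polynomial time up to an additive sampling error, and the hardness uses two machines. In contrast, the algorithm of Wu, Bao and Ge falls short of $1/2$ by $\Omega(1/\sqrt{k})$.
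\end{abstract}

\section{Introduction}

This paper concerns online task assignment with controllable processing time, a problem introduced by Wu, Bao and Ge~\cite{WBG}. Tasks arrive one by one under known adversarial distributions (KAD). A task may be offered to a neighboring machine at one of $L$ processing levels. If the machine accepts, it earns a reward and is occupied for a random time. If it rejects, it pays the penalty $\theta_l$ of that level, and it leaves for good once its penalties reach its budget $\Delta$. A ride-sharing driver who quits after too many unwanted requests is a typical example.

For unlimited budgets, the OMLA algorithm of~\cite{WBG} attains the optimal ratio $1/2$. For finite budgets its stated ratio is $\Delta/(3\Delta-1)$, as in the one-level model of Sumita et al.~\cite{Sum}. Because the levels do not appear in this formula, \cite{WBG} calls OMLA insensitive to them. That is a statement about one guarantee for one algorithm. We ask the corresponding question about the problem: \emph{which processing levels affect the optimal competitive ratio, and by how much?}

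Call a level \emph{survivable} if $\theta_l<\Delta$. The \emph{tolerance} $k$ is $\Delta$ divided by the largest survivable penalty, and $k=\infty$ if no level is survivable or $\Delta=\infty$. Our contributions are as follows.\\
\textbf{A. Exponential convergence.} Our Two-Draw Assignment (TDA) algorithm is $(1/2-3e^{-c_0k})$-competitive for an absolute constant $c_0>0$ whenever all machines have tolerance at least $k$ (Theorem~\ref{th:alg}).\\
\textbf{B. Hardness of the same order.} For every budget and every nondecreasing list of penalties with $k<\infty$, no online algorithm beats $1/2-e^{-O(k)}$ (Theorem~\ref{th:hard}). Thus a single level, the harshest survivable one, determines the loss up to the constant in the exponent.\\
\textbf{C. Separation from OMLA.} Already with one level, OMLA loses $\Omega(1/\sqrt k)$ against the offline optimum (Theorem~\ref{th:omla}). The same example shows that its stated guarantee fails at $\Delta=1$, where TDA does attain $1/2$.

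We have not optimized constants. Our $c_0$ is tiny, so for finite $k$ Theorem~\ref{th:alg} is a statement about the rate. For moderate tolerances we record a simpler bound, which exceeds $2/5$ from $k=100$ on.

An algorithm that makes each offline offer with half its probability spends only half of the budget on average, so exponential convergence may look like a Chernoff bound. The obstacle is reusability. To reach $1/2$, a machine that is free may have to take almost every task proposed to it, and it may stay free throughout with constant probability. It then spends its entire budget, and fluctuations of order $\sqrt k$ matter. We overcome this with a linear program (LP) that has constraints for every time window. They imply a dichotomy for each machine at risk. Either the machine is interrupted so often that it is very unlikely to stay free, or it uses at most half of the supply of many of its tasks. In the second case we use leftover tasks to shift offers towards the runs in which the machine has saved budget, without changing the probability of any offer.

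\section{Related Work}

The first line of related work is \emph{Online Matching with Reusable Resources}. Dickerson et al.~\cite{Dick} obtain the ratio $1/2$ under KAD by attenuating proposals drawn from an LP. Our first draw is their rule. Nanda et al.~\cite{Nanda} limit the number of rejections, Sumita et al.~\cite{Sum} combine this with reusability, and \cite{WBG} adds processing levels. The hardness results in \cite{Sum,WBG} stop at $1/2$. Reusable resources have also been studied under adversarial arrivals~\cite{Delong,Bei}, where the guarantees are not comparable with ours.

The second line is \emph{Prophet Inequalities and Stochastic Matching}. With $k$ units of a resource, the loss against the expected-value LP is $\Theta(1/\sqrt k)$~\cite{Alaei,JMZ}, and Feng, Niazadeh and Saberi~\cite{FNS} obtain a similar rate for $k$ reusable units. Those ratios tend to $1$. Here each machine is a single reusable unit, and the budget is a second constraint on it. Three of our tools have precedents in this line. Huang and Shu~\cite{HS} strengthen a matching LP using the randomness of the arrivals. Papadimitriou et al.~\cite{PPSW} use a second proposal to restore matching probabilities, and bound correlations between offline vertices in order to analyze it. Hard instances that combine an uncertain matching with rare valuable requests appear in~\cite{GW,CCFPW}. To our knowledge, the window constraints, the dichotomy they yield, and the exponential rate are new.

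\section{Model}

We use the model of~\cite{WBG}. A bipartite graph $(U,V;E)$ joins machines to task types. At each time $t\in[T]$ at most one task arrives, independently of other times, and its type is $v$ with known probability $p_{v,t}$. We must discard it at once or \emph{offer} it to one available neighbor $u$ at a level $l\in[L]$. With probability $q_{u,v}$ the machine accepts, earns $r_{u,v,l}\ge0$, and is next available at $t+d_l$. Here $d_l\in[T]$ is drawn from a known distribution. Otherwise it pays the positive integer penalty $\theta_l$. It is removed when its total penalty reaches its budget $\Delta_u$. Rewards and mean delays increase with $l$, and $\theta_1\le\dots\le\theta_L$. Our algorithm needs none of these monotonicity assumptions, and our hard instances respect all of them.

Let $\theta_u^*=\max\{\theta_l:\theta_l<\Delta_u\}$ and $k_u=\Delta_u/\theta_u^*$. Put $k_u=\infty$ if this set is empty or $\Delta_u=\infty$, and let $k=\min_uk_u$.

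\subsection{Solution Overview}

For a fixed machine $u$, an \emph{option} is a pair $a=(v,l)$ with $(u,v)\in E$. We describe the result of offering $a$ by a random \emph{duration} $D_a$ and \emph{load} $H_a\in[0,1]$:
\[
(D_a,H_a)=\begin{cases}
(d_l,0)&\text{if $u$ accepts},\\
(1,\theta_l/\theta_u^*)&\text{if $u$ rejects and }\theta_l<\Delta_u,\\
(T,0)&\text{if $u$ rejects and }\theta_l\ge\Delta_u.
\end{cases}
\]
An offer at time $\tau$ makes $u$ \emph{busy} at the times $t$ with $\tau<t<\tau+D_a$. A machine that is not busy is \emph{free}. It \emph{overflows} when its total load reaches $k_u$. Thus $u$ is available exactly when it is free and has not overflowed.

We design the algorithm in the \emph{relaxed system}, where overflow has no effect. To run it in the original system, we simulate the offers made to overflowed machines and earn nothing from them. The plan is to make each offer with exactly half of its LP probability in the relaxed system while keeping overflow exponentially rare.

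\subsection{Offline Optimal Value and Competitive Ratio}

As in~\cite{WBG}, an offline policy sees the whole arrival sequence but does not know the result of an offer before making it. We write $\OPT$ for the largest expected reward of such a policy, averaged over arrival sequences. An online algorithm is $\gamma$-competitive if its expected reward is at least $\gamma\,\OPT$ on every instance under consideration.

\subsection{Linear Programming}

The variable $x_{u,a,t}\ge0$ stands for the probability that option $a$ is offered to $u$ at time $t$. We omit the index $u$ when it is clear. For $\tau<t$ and $s\le t$, define
\begin{gather*}
x_{v,t}=\sum_lx_{(v,l),t},\qquad x_t=\sum_vx_{v,t},\qquad \mu_t=\sum_ax_{a,t}\E[H_a],\\
w_{\tau,t}=\sum_ax_{a,\tau}\Pr\{D_a>t-\tau\},\qquad b_{s,t}=\sum_{\tau<s}w_{\tau,t},\qquad b_t=b_{t,t}.
\end{gather*}
So $\mu_t$ is the expected load at $t$, and $b_{s,t}$ is the probability that a single earlier offer blocks the whole window $[s,t]$. The program \texttt{Win} maximizes $\sum_{u,v,l,t}q_{u,v}r_{u,v,l}x_{u,(v,l),t}$ subject to
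\begin{align}
\sum_ux_{u,v,t}&\le p_{v,t}&&(\forall v,t),\label{c1}\\
b_t+x_t&\le1&&(\forall u,t),\label{c2}\\
\sum_{\tau=s}^t\mu_\tau&\le(k_u+1)(1-b_{s,t})&&(\forall u\text{ with }k_u<\infty,\ s\le t),\label{c3}\\
\sum_{\tau=s}^t\sum_v\big(x_{v,\tau}-2(1-b_{s,t})p_{v,\tau}\big)^+&\le\tfrac14&&(\forall u,\ s\le t).\label{c4}
\end{align}
With auxiliary variables for the positive parts, this is an LP of polynomial size. Constraint~\eqref{c4} says that a machine which is usually blocked cannot serve most of a long stream of independent arrivals. All proofs are given in the Appendix.

\begin{lemma}[Upper Bound]\label{lm:lp}
The optimal value of \texttt{Win} is at least $\OPT$.
\end{lemma}

\subsection{Two-Draw Assignment (TDA) Algorithm}

Fix an optimal solution $x$, and set $\epsilon=10^{-5}$ and $\rho=10^{-7}$. In describing and analyzing TDA we assume $k\ge10^{10}$, since otherwise Theorem~\ref{th:alg} is vacuous. For each machine let $\alpha_t=1/(2-b_t)$. By~\eqref{c2},
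\begin{equation}\label{eq:alpha}
\tfrac12\le\alpha_t\le\frac1{1+x_t}.
\end{equation}

\textbf{Three Kinds of Machines.} A machine is \emph{slack} if $k_u=\infty$ or $\sum_t\alpha_t\mu_t\le(1-\epsilon)k_u$. Suppose that $u$ is not slack. Constraint~\eqref{c3} gives $\sum_t\mu_t\le k_u+1$, and $1-\alpha_t\ge(1-b_t)/2$. Hence
\begin{equation}\label{eq:tight}
\sum_t\mu_t>(1-\epsilon)k_u\qquad\text{and}\qquad\sum_t(1-b_t)\mu_t\le4\epsilon k_u.
\end{equation}
Its \emph{head} $[1,s_0]$ and \emph{tail} $[t_0,T]$ are the shortest prefix and suffix of $\mu$-mass at least $k_u/40$. Each has mass less than $k_u/40+1$, so they are disjoint. A pair $(v,t)$ with $p_{v,t}>0$ is \emph{minor} for $u$ if $x_{v,t}\le p_{v,t}/2$, and \emph{major} otherwise. We call $u$ \emph{shared} if minor pairs contribute at least $k_u/80$ to the $\mu$-mass of its tail, and \emph{dedicated} otherwise. Let $J_u$ be the set of minor pairs in the tail if $u$ is shared. For all other machines let $J_u=\emptyset$.

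\textbf{TDA.} A shared machine is \emph{rested} if, in the current run,
\[
Z_u:=\sum_{t\le s_0}\mu_t\ind\{u\text{ is busy at }t\}\ge k_u/1600.
\]
Algorithm~\ref{alg} withholds a fraction $\rho$ of the first offers from $J_u$. It makes up for them with second offers, which go only to rested machines.

\begin{algorithm}[h]
\caption{Two-Draw Assignment (TDA), in the relaxed system}\label{alg}
\begin{algorithmic}[1]
\State mark each machine as a \emph{receiver} independently with probability $1/20$
\For{each time $t$ at which a task arrives, of type $v$}
\State draw $(u,l)$ with probability $x_{u,(v,l),t}/p_{v,t}$, and nothing with the remaining probability
\State \emph{activate} the drawn pair with probability $\alpha_{u,t}\,(1-\rho\ind\{(v,t)\in J_u\})$
\If{a pair $(u,l)$ is activated and $u$ is free}
\State offer $v$ to $u$ at level $l$ \Comment{first offer}
\Else
\State draw $(u,l)$ afresh from the same distribution
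\If{$(v,t)\in J_u$ and $u$ is a rested, free receiver}
\State with probability $\psi_{u,v,t}$, offer $v$ to $u$ at level $l$ \Comment{second offer}
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Calculation of the Second-Offer Probabilities.} For $(v,t)\in J_u$, define
\begin{align*}
G_{u,v,t}&=\Pr\{u\text{ is a rested, free receiver at $t$, and no first offer is made at }t\mid v\text{ arrives at }t\},\\
\psi_{u,v,t}&=\min\{1/100,\ \rho/(2G_{u,v,t})\}.
\end{align*}
The number $G_{u,v,t}$ depends only on entries of $\psi$ before time $t$. The table can therefore be filled in advance, in increasing order of $t$.

\section{Competitive Ratio Analysis}

We first show that leftover tasks reach rested machines often enough (Lemma~\ref{lm:left}), so that every offer has the intended probability (Lemma~\ref{lm:half}). We then bound the probability of overflow (Lemma~\ref{lm:over}). These facts give Theorem~\ref{th:alg}. The three lemmas refer to the relaxed system, and $F_{u,t}$ denotes the probability that $u$ is free at $t$.

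\subsection{Offer Probabilities}

A second offer to $u$ requires $u$ to be rested and free while the machine drawn first does not take the task. The probabilities of these two events may sum to less than $1$, and the events are dependent because machines compete for arrivals. We control the dependence through maximal correlation. Receivers are kept rare for this purpose: a machine that is not a receiver responds only to its own first draws.

\begin{lemma}[Leftover Tasks]\label{lm:left}
Fix $t$ and any table $\psi$ for the times before $t$. Suppose that $F_{u,t}\le1-b_{u,t}/2+10^{-3}$ for all $u$, and that each second offer $(u,a,\tau)$ with $\tau<t$ has probability at most $\rho x_{u,a,\tau}$. Then $G_{u,v,t}\ge10^{-5}$ whenever $(v,t)\in J_u$.
\end{lemma}

\begin{lemma}[Exact Probabilities]\label{lm:half}
TDA offers option $a$ to $u$ at time $t$ with probability $x_{u,a,t}/2$.
\end{lemma}

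\subsection{Overflow Probability}

A shared machine saves budget in its head if it is rested, and in its tail if it is not. For a dedicated machine, constraint~\eqref{c4} provides $\Omega(k_u)$ successive chances of becoming busy.

\begin{lemma}[Overflow Is Rare]\label{lm:over}
Let $c_0=10^{-19}$. For any table $\psi$ with entries in $[0,1/100]$, machine $u$ overflows with probability at most $2e^{-c_0k_u}$.
\end{lemma}

\begin{theorem}[Competitive Ratio]\label{th:alg}
TDA is $(1/2-3e^{-c_0k})$-competitive, where $k=\min_uk_u$. In particular, it is $1/2$-competitive if $k=\infty$. For any $\eta\in(0,1)$, it can be implemented in time polynomial in the input size and $1/\eta$ at an additive cost of $\eta$ in the ratio.
\end{theorem}

\textbf{Moderate Tolerances.} Standard scaling gives a slower rate with better constants. Choose $\beta>0$ such that $c=1-\beta(1+1/k)>0$, and put $\gamma=\beta/(1+\beta)$. Use one draw, activated with probability $\gamma/(1-\gamma b_t)\le\beta$. We show in Appendix~\ref{ap:alg} that this is $(\gamma-\beta e^{-c^2k/2})$-competitive. The ratio exceeds $0.402$ for $k\ge100$ (take $\beta=0.7$) and $0.467$ for $k\ge1000$ (take $\beta=0.88$). For comparison, $\Delta/(3\Delta-1)\le2/5$ for all $\Delta\ge2$.

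\section{Hardness Analysis}

\subsection{All Online Algorithms}

Our hard instance repeats a round in which, without budgets, the best online reward is half of the offline reward in the limit. Whatever the online algorithm does, one machine is often left idle in front of a rare task that it may reject. Seven stages, with increasingly rare and valuable tasks, force the algorithm to pass up some of these tasks. The offline policy loses less, because it knows when to save its budget for later stages.

\begin{theorem}[Hardness]\label{th:hard}
Fix a finite budget $\Delta$ and penalties $\theta_1\le\dots\le\theta_L$ with $\theta_1<\Delta$, and let $k$ be the tolerance. There is an instance with these penalties, two machines of budget $\Delta$ and deterministic processing times on which every online algorithm earns at most $(1/2-2^{-826\lceil k\rceil})\OPT$.
\end{theorem}

\begin{corollary}[Optimal Ratio]\label{cor}
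Consider the instances with given penalties $\theta_1\le\dots\le\theta_L$ and a common budget $\Delta$. Their optimal competitive ratio is $1/2$ if $k=\infty$. Otherwise it lies between $1/2-e^{-c_0k/3}$ and $1/2-2^{-1652k}$.
\end{corollary}

\subsection{Comparison with OMLA}

The exponential rate cannot be obtained by a better analysis of OMLA.

\begin{theorem}[Loss of OMLA]\label{th:omla}
Let $L=1$, $\theta_1=1$, and let all budgets equal an integer $\Delta\ge1$. Put $g=e^{-\Delta}\Delta^\Delta/\Delta!$. The competitive ratio of OMLA is at most $(1-g)/(2-g)=1/2-\Omega(1/\sqrt\Delta)$.
\end{theorem}

At $\Delta=1$ this bound is below $0.39$, whereas Theorem~2 of~\cite{WBG} states $1/2$. The proof there uses the combined budget and occupancy constraint at every time, but the LP imposes it only at time $T$. We do not rely on that theorem.

\section{Conclusion}

Rejection budgets lower the optimal competitive ratio by $e^{-\Theta(k)}$, where $k$ is the budget measured in units of the harshest survivable penalty. Apart from this penalty, the processing levels can affect only the constant in the exponent. Determining that constant, and the exact ratio for small $k$, remains open.

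\begin{thebibliography}{99}\small
\bibitem{Alaei} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM J. Comput.}, 2014.
\bibitem{Bei} X. Bei, Z. G. Tang, and W. Wu. Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993, 2026.
\bibitem{CCFPW} J. Correa, A. Cristi, A. Fielbaum, T. Pollner, and S. M. Weinberg. Optimal item pricing in online combinatorial auctions. In \emph{IPCO}, 2022.
\bibitem{Delong} S. Delong, A. Farhadi, R. Niazadeh, B. Sivan, and R. Udwani. Online bipartite matching with reusable resources. arXiv:2110.07084.
\bibitem{Dick} J. P. Dickerson, K. A. Sankararaman, A. Srinivasan, and P. Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. In \emph{AAAI}, 2018.
\bibitem{FNS} Y. Feng, R. Niazadeh, and A. Saberi. Near-optimal Bayesian online assortment of reusable resources. arXiv:2512.06997.
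\bibitem{GW} N. Gravin and H. Wang. Prophet inequality for bipartite matching: Merits of being simple and non adaptive. In \emph{EC}, 2019.
\bibitem{HS} Z. Huang and X. Shu. Online stochastic matching, Poisson arrivals, and the natural linear program. In \emph{STOC}, 2021.
\bibitem{JMZ} J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In \emph{SODA}, 2022.
\bibitem{Nanda} V. Nanda, P. Xu, K. A. Sankararaman, J. P. Dickerson, and A. Srinivasan. Balancing the tradeoff between profit and fairness in rideshare platforms during high-demand hours. In \emph{AAAI}, 2020.
\bibitem{PPSW} C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In \emph{EC}, 2021.
\bibitem{Sum} H. Sumita, S. Ito, K. Takemura, D. Hatano, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Online task assignment problems with reusable resources. In \emph{AAAI}, 2022.
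\bibitem{Wit} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28, 1975.
\bibitem{WBG} R. Wu, W. Bao, and L. Ge. Online task assignment with controllable processing time. In \emph{IJCAI}, 2023. arXiv:2305.04453.
\end{thebibliography}

\appendix
\section{Proof of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lm:lp}}

Let $x$ be the offer probabilities of an optimal offline policy. The result of an offer is independent of the decision to make it. Hence the objective equals $\OPT$, and $b_{s,t}$ is the probability that an offer made before $s$ keeps $u$ busy at $t$. Constraints~\eqref{c1} and~\eqref{c2} follow.

Let $O$ be the complementary event, which has probability $f=1-b_{s,t}$. Machine $u$ receives offers in $[s,t]$ only on $O$. Its total load is always less than $k_u+1$, which gives~\eqref{c3}.

Now let $S$ be a set of pairs $(v,\tau)$ with $\tau\in[s,t]$, and let $N$ be the number of these pairs that arrive. Since $N$ is a sum of independent indicators, one for each time, its variance is at most its mean $P$. By Cauchy--Schwarz,
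\[
\sum_{(v,\tau)\in S}x_{v,\tau}\le\E[N\ind_O]=fP+\E[(N-P)\ind_O]\le fP+\sqrt{fP}\le2fP+\tfrac14 .
\]
Taking $S=\{(v,\tau):\tau\in[s,t],\ x_{v,\tau}>2fp_{v,\tau}\}$ gives~\eqref{c4}.\qed

\subsection{Proof of Lemma~\ref{lm:left}}

Sample a result for every activated pair, whether or not an offer follows. The \emph{stream} of $u$ is $(X_\tau)_{\tau<t}$, where $X_\tau$ is the option and its result if a pair naming $u$ is activated at $\tau$, and $X_\tau=\emptyset$ otherwise. Fix $(v,t)\in J_u$ and a machine $u'\ne u$, whose quantities we mark with primes. The pairs $(X_\tau,X'_\tau)$ are independent over $\tau$ and independent of the receiver marks. We proceed in four steps.

1) Let $A$ be the event that $u$ is rested and that no offer made in its head keeps it busy at $t_0$. Machine $u$ gets no second offers before $t_0$, so $A$ is determined by $(X_\tau)_{\tau\le s_0}$. By induction on $\tau<t_0$, we have $F_\tau=1-b_\tau/2$, and each offer to $u$ at $\tau$ has probability $F_\tau\alpha_\tau x_{a,\tau}=x_{a,\tau}/2$.

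Let $m\ge k_u/40$ be the $\mu$-mass of the head. By~\eqref{eq:tight}, $\E[Z_u]\ge m/2-2\epsilon k_u\ge m(1/2-80\epsilon)$. Since $Z_u\le m$ and $k_u/1600\le m/40$, machine $u$ is rested with probability at least $1/2-80\epsilon-1/40>0.47$. The window $[s_0+1,t_0]$ has $\mu$-mass at least $(1-\epsilon)k_u-k_u/20-2\ge0.9(k_u+1)$. So $b_{s_0+1,t_0}\le0.1$ by~\eqref{c3}, and
\[
\Pr\{A\}\ge0.47-b_{s_0+1,t_0}/2\ge2/5 .
\]

2) Implement activation at time $t$ by two independent coins that must both succeed, the first with bias $\alpha'_t$. Let $B$ be the event that $u'$ is not a receiver, and that $u'$ is busy at $t$ or this first coin fails. A machine that is not a receiver gets only first offers. Hence $B$ is determined by the stream $X'$, the mark of $u'$ and the coin. By hypothesis,
\[
\Pr\{B\}\ge1-\alpha'_tF'_t-\tfrac1{20}\ge\tfrac12-10^{-3}-\tfrac1{20}\ge2/5 .
\]

3) The \emph{maximal correlation} of two random variables is the largest correlation coefficient between a function of the first and a function of the second, or $0$ if one of the variables is constant. Witsenhausen~\cite{Wit} proved that, for independent pairs of finitely valued variables, the maximal correlation between the vector of first coordinates and the vector of second coordinates equals the largest maximal correlation of a single pair.

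Let $\xi=\Pr\{X_\tau\ne\emptyset\}$. By~\eqref{eq:alpha}, $\xi/(1-\xi)\le x_\tau$. Consider $f=f(X_\tau)$ and $f'=f'(X'_\tau)$, shifted so that $f(\emptyset)=f'(\emptyset)=0$. At most one pair is activated at $\tau$, so $ff'=0$ and $\mathrm{Cov}(f,f')=-\E[f]\,\E[f']$. Cauchy--Schwarz gives $\E[f]^2\le\xi\E[f^2]$, and hence $\E[f]^2\le x_\tau\mathrm{Var}(f)$. The analogous bound holds for $f'$. Since $x_\tau+x'_\tau\le1$ by~\eqref{c1}, the maximal correlation of the pair is at most $\sqrt{x_\tau x'_\tau}\le1/2$. Independent coins do not increase it. Indicators have variance at most $1/4$, so
\[
\Pr\{A\cap B\}\ge\tfrac4{25}-\tfrac12\cdot\tfrac14=0.035 .
\]

4) Let $C$ be the event that no $X_\tau$ with $s_0<\tau<t$ has duration greater than $t-\tau$. Condition on $X'$, on $(X_\tau)_{\tau\le s_0}$, and on the mark and coin of $u'$. This determines $A\cap B$ and leaves the remaining $X_\tau$ independent. Since $\Pr\{X'_\tau=\emptyset\}\ge1/(1+x'_\tau)$, the conditional probability that $X_\tau$ violates $C$ is at most
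\[
y_\tau=w_{\tau,t}\,\frac{1+x'_\tau}{1+x_\tau}\le\min\Big\{2w_{\tau,t},\ \frac{x_\tau(2-x_\tau)}{1+x_\tau}\Big\}\le\min\{2w_{\tau,t},\tfrac34\}.
\]
We have $1-y\ge e^{-2y}$ on $[0,3/4]$ and $\sum_\tau w_{\tau,t}\le1$. Thus $C$ has conditional probability at least $e^{-4}$.

The mark of $u$ is independent of $A\cap B\cap C$. On $A\cap C$, only a second offer can make $u$ busy at $t$, and this has probability at most $\rho b_t\le\rho$. Therefore
\[
\Pr\{B\text{ holds and $u$ is a rested, free receiver at }t\}\ge0.035\,e^{-4}/20-\rho\ge3\cdot10^{-5}.
\]
This event is independent of the arrival and the first draw at $t$. If that draw names $u'$, then $B$ excludes a first offer. An empty draw is covered by taking for $u'$ a dummy machine with $x'=0$. Finally, $(v,t)$ is minor for $u$, so the first draw does not name $u$ with probability at least $1/2$. Hence $G_{u,v,t}\ge10^{-5}$.\qed

\subsection{Proof of Lemma~\ref{lm:half}}

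We use induction on $t$. If the claim holds before $t$, then $F_{u,t}=1-b_{u,t}/2$, so $\alpha_{u,t}F_{u,t}=1/2$. The first offer of $a=(v,l)$ therefore has probability $(1-\rho\ind\{(v,t)\in J_u\})x_{a,t}/2$. A second offer at any time $\tau$ has probability $x_{a,\tau}G_{u,v,\tau}\psi_{u,v,\tau}\le\rho x_{a,\tau}/2$, so Lemma~\ref{lm:left} applies. For $(v,t)\in J_u$ it gives $\rho/(2G_{u,v,t})\le1/200$. The second offer at $t$ thus has probability exactly $\rho x_{a,t}/2$.\qed

\subsection{Proof of Lemma~\ref{lm:over}}

Write $\kappa=k_u$, which we may assume finite. Let $\mathcal F_t$ be the history before time $t$, including the marks and the full durations of earlier offers. Let $Y_t\in[0,1]$ be the load put on $u$ at $t$, and let $\Lambda=\sum_t\E[Y_t\mid\mathcal F_t]$. By convexity, $\E[e^{yY_t}\mid\mathcal F_t]\le\exp((e^y-1)\E[Y_t\mid\mathcal F_t])$. So $\exp(y\sum_tY_t-(e^y-1)\Lambda)$ has mean at most $1$. For $c\in(0,1)$, Markov's inequality with $y=-\ln(1-c)$ gives
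\begin{equation}\label{eq:tail}
\Pr\Big\{\sum_tY_t\ge\kappa,\ \Lambda\le(1-c)\kappa\Big\}\le e^{\kappa(c+\ln(1-c))}\le e^{-c^2\kappa/2}.
\end{equation}
It suffices to show that $\Lambda\le(1-10^{-9})\kappa$ except with probability $e^{-10^{-9}\kappa}$.

1) If $u$ is slack, then $\Lambda\le\sum_t\alpha_t\mu_t\le(1-\epsilon)\kappa$ always.

2) Suppose that $u$ is shared. If it is not rested, it gets no second offers, and $\Lambda\le\kappa+1-\rho\kappa/80$. If it is rested, then $\Lambda\le\kappa+1-\kappa/1600+(\kappa/40+1)/100$. Both bounds are at most $(1-10^{-9})\kappa$ because $\kappa\ge10^{10}$.

3) Suppose that $u$ is dedicated. Then it gets only first offers, activated with probability $\alpha_t$. Condition on any history in which $u$ is free at time $s$. It is free at $\tau\ge s$ if no pair naming $u$ that is activated at a time $\sigma\in[s,\tau)$ has duration greater than $\tau-\sigma$. By~\eqref{eq:alpha} we have $\alpha_\sigma w_{\sigma,\tau}\le1/2$, and $1-y\ge4^{-y}$ on $[0,1/2]$. So $u$ is free at $\tau$ with probability at least $\prod_\sigma(1-\alpha_\sigma w_{\sigma,\tau})\ge4^{-b_\tau}\ge1/4$. Summing over the time of the offer that makes $u$ busy, we get, on every such history and for $t>s$,
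\begin{equation}\label{eq:busy}
\Pr\{u\text{ is busy at }t\mid\mathcal F_s\}\ge\sum_{\tau=s}^{t-1}\tfrac14\alpha_\tau w_{\tau,t}\ge\tfrac18(b_t-b_{s,t}).
\end{equation}

Let $\nu_t$ be the contribution of major pairs to $\mu_t$ if $b_t\ge15/16$, and let $\nu_t=0$ otherwise. By~\eqref{eq:tight}, $\sum_t\nu_t\ge\kappa/80-64\epsilon\kappa\ge\kappa/100$. Cut time greedily into intervals of $\nu$-mass in $[1,2)$ and group them into consecutive triples, discarding the remainder. This gives $n\ge\kappa/700$ blocks. For block $j$, with intervals $I_1,I_2,I_3$, let
\[
W_j=\sum_{t\in I_1\cup I_2\cup I_3}\nu_t\ind\{u\text{ is busy at }t\}\in[0,6].
\]

We claim that $b_{s,t}<7/8$ for all $s\in I_1$ and $t\in I_3$. Otherwise each major pair in $[s,t]$ contributes at least $x_{v,\tau}-p_{v,\tau}/4\ge x_{v,\tau}/2$ to~\eqref{c4}, so these pairs have total $x$-mass at most $1/2$. But loads are at most $1$, so their $x$-mass is at least the $\nu$-mass of $I_2$, which is at least $1$.

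The history before the block determines whether $u$ is busy throughout $I_1$. If it is, then $W_j\ge1$. If it is not, apply~\eqref{eq:busy} at its first free time $s\in I_1$. At each $t\in I_3$ with $\nu_t>0$, machine $u$ is then busy with probability at least $\frac18(\frac{15}{16}-\frac78)=\frac1{128}$. In both cases $W_j$ has conditional mean at least $1/128$. The Azuma--Hoeffding inequality gives
\[
\Pr\Big\{\sum_jW_j<n/256\Big\}\le\exp\big(-2n/(6\cdot256)^2\big)\le e^{-10^{-9}\kappa}.
\]
Outside this event, $\Lambda\le\sum_t\mu_t\ind\{u\text{ is free at }t\}\le\kappa+1-n/256\le(1-10^{-9})\kappa$.\qed

\subsection{Proof of Theorem~\ref{th:alg}}\label{ap:alg}

Given any history, option $a$ is offered to $u$ at $t$ with probability at most $1.01\,x_{a,t}$. By Lemmas~\ref{lm:half} and~\ref{lm:over}, the probability that this offer is made before $u$ has overflowed is at least $(1/2-2.02e^{-c_0k})x_{a,t}$. These are the offers made in the original system. Summing their expected rewards and applying Lemma~\ref{lm:lp} gives the ratio.

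For the implementation, put $\delta=\eta/(1000T)$. In increasing order of $t$, estimate each $G=G_{u,v,t}$ by simulating the algorithm with the table built so far. Use the estimate $\hat G$ in the definition of $\psi$. By Hoeffding's inequality, polynomially many samples make all errors at most $10^{-5}\delta$ with probability at least $1-\eta/2$. Assume that this happens. We show by induction on $t$ that $|G\psi-\rho/2|\le\rho\delta$ for all entries.

Let $\pi_t$ be the distribution of the remaining busy time of $u$ at $t$. It satisfies $\pi_{t+1}=\pi_tM_t+\zeta_t$. Here $M_t$ is the stochastic matrix of first offers, which does not depend on $\psi$. The signed measure $\zeta_t$ moves mass $x_{a,t}G\psi$, for each possible second offer $a$, from the free state to the result of $a$. If every $G\psi$ is replaced by $\rho/2$, the recursion gives $F_t=1-b_t/2$, as in Lemma~\ref{lm:half}. Stochastic matrices do not increase total variation, so the induction hypothesis yields $|F_t-(1-b_t/2)|\le t\delta\le10^{-3}\eta$. Lemma~\ref{lm:left} now gives $G\ge10^{-5}$ at time $t$. Thus $|\hat G-G|\le\delta G$, the cap $1/100$ is inactive, and $|G\psi-\rho/2|\le\rho\delta$.

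Every offer therefore has probability at least $(1/2-\eta/2)x_{a,t}$. Lemma~\ref{lm:over} still applies, so the total loss is at most $\eta$.\qed

\medskip
For the one-draw rule stated after Theorem~\ref{th:alg}, induction gives $F_t=1-\gamma b_t$ and offer probabilities $\gamma x_{a,t}$. We always have $\Lambda\le\beta(k_u+1)\le(1-c)k_u$, and conditional offer probabilities are at most $\beta x_{a,t}$. Inequality~\eqref{eq:tail} holds for every $\kappa$, and it gives the ratio $\gamma-\beta e^{-c^2k/2}$.

\subsection{Proof of Theorem~\ref{th:hard}}

1) We construct the instance. Let $l^*$ be the highest survivable level, $K=\lceil k\rceil\ge2$ and $h=\lfloor K/2\rfloor\ge K/3$. For $i=1,\dots,7$, put
\[
z_i=2^{-13\cdot2^{i-1}},\qquad\lambda_i=4Kz_i,\qquad\omega_i=(z_1\cdots z_i)^{-K/2},
\]
and let $S=\sum_i\lambda_i\omega_i$. Note that $z_i=2^{-13}z_1\cdots z_{i-1}$. There are seven stages of $N$ rounds each, where $N$ is a large multiple of $h$. We set $d_l=l+2$, and a round lasts $L+5$ time slots. Tasks arrive only in the first three slots of a round. In stage $i$, with $p=\lambda_i/N$, they are as follows.
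\begin{itemize}
\item Slot 1: a task adjacent to both machines, with $q=1$ and reward $p\omega_i$.
\item Slot 2: a task adjacent to just one machine, chosen uniformly, with $q=1$ and reward $p\omega_i$.
\item Slot 3: with probability $2p$, a \emph{rare} task adjacent to just one machine, chosen uniformly, with $q=1/2$ and reward $2\omega_i$.
\end{itemize}
These are the rewards at levels $l\ge l^*$. Lower levels have reward $0$. An accepted task occupies its machine through slot 3 and ends before the next round.

2) We bound the online reward. A machine is \emph{exposed} in a round if it accepts no task in slots 1 and 2; this includes a removed machine. A \emph{hit} is a rare task adjacent to an exposed machine. A hit is \emph{wasted} unless it is offered at a level $l\ge l^*$. In each round, a machine that is not exposed earns at most $p\omega_i$. An exposed machine is hit with probability $p$, and a hit that is not wasted earns $\omega_i$ in expectation. If $R_i$ is the expected number of wasted hits in stage $i$, the online reward is therefore at most $2S-\sum_i\omega_iR_i$.

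Attach to each rare task a hidden fair coin that decides whether it would be rejected, and call a hit \emph{bad} if it would be. Some machine does not take the task in slot 1, and with probability $1/2$ that machine is not adjacent to the task in slot 2. So, whatever the past, a round has a bad hit with probability at least $p/4$. Split stage $i$ into $h$ equal groups of rounds. Given the past, each group has a bad hit with probability at least $1-e^{-\lambda_i/(4h)}\ge1-e^{-2z_i}\ge z_i$. Hence the stage has at least $h$ bad hits with conditional probability at least $z_i^{K/2}$.

Let $E_i$ be the event that each of the stages $1,\dots,i$ has at least $h$ bad hits and no wasted hit. Then $\Pr\{E_i\}\ge z_i^{K/2}\Pr\{E_{i-1}\}-R_i$. With $\omega_0=\Pr\{E_0\}=1$, this reads
\[
\omega_iR_i\ge\omega_{i-1}\Pr\{E_{i-1}\}-\omega_i\Pr\{E_i\}.
\]
On $E_7$ there are at least $7h>2K$ rejections with penalty at least $\theta_{l^*}$. Each machine can make at most $K$ of these, so $\Pr\{E_7\}=0$. Summing gives $\sum_i\omega_iR_i\ge1$, and the online reward is at most $2S-1$.

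3) We bound the offline reward, using only level $l^*$. In a round without a rare task, serve both ordinary tasks, which is possible because the arrival in slot 2 is known. In the other rounds discard them. Offer each machine the last $K-1$ of its rare tasks, or all of them if there are fewer. No machine is removed, since $(K-1)\theta_{l^*}<\Delta$.

Let $N_i$ count the rare tasks of one machine in stages $i,\dots,7$. It is a sum of independent indicators with mean at most $2\lambda_i$. The number of this machine's rare tasks skipped in stage $i$ is at most $(N_i-K+1)^+\le\binom{N_i}{K}$, and
\[
\omega_i\,\E\binom{N_i}{K}\le\omega_i\frac{(2\lambda_i)^K}{K!}\le\omega_i(8ez_i)^K=(64e^2\cdot2^{-13})^{K/2}\le\frac1{16}.
\]
For large $N$ we obtain $\OPT\ge4S-\frac{14}{16}-\frac4N\sum_i\lambda_i^2\omega_i\ge4S-1$.

4) The ratio is at most $(2S-1)/(4S-1)<1/2-1/(8S)$. Moreover $8S\le8\omega_7\cdot2\lambda_1=2^{825.5K}K/128\le2^{826K}$. The inequality for the ratio is strict, so we may add a sufficiently small multiple of $l$ to every reward. This makes the rewards strictly increasing in the level.\qed

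\subsection{Proof of Corollary~\ref{cor}}

For finite $k$, apply Theorems~\ref{th:alg} and~\ref{th:hard}, using $\lceil k\rceil\le2k$ and
\[
\min\{\tfrac12,3e^{-c_0k}\}\le(\tfrac12)^{2/3}(3e^{-c_0k})^{1/3}\le e^{-c_0k/3}.
\]
For $k=\infty$, Theorem~\ref{th:alg} gives $1/2$. The classical prophet example, also used in~\cite{WBG}, shows that this is optimal. Take one machine with $q=1$ and delays at least $2$. A task of reward $1$ is followed, with probability $p$, by a task of reward $1/p$, with rewards perturbed across levels as above. Up to the perturbation, the online reward is at most $1$ and $\OPT=2-p$.\qed

\subsection{Proof of Theorem~\ref{th:omla}}

OMLA solves an LP with the same objective as ours, and makes each offer with at most its LP probability. Suppose that penalties are $1$ and all tasks finish by $T$. Then that LP imposes~\eqref{c1} and $x_t\le1$, bounds by $1$ the expected number of accepted tasks starting or running on a machine at each time, and bounds by $\Delta$ its expected number of rejections.

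Let $N>\Delta$, let $Q$ be binomial with parameters $N$ and $\Delta/N$, and put $m=\E[\min\{Q,\Delta\}]$. Set $d_1=N+1$ and $T=2N+2$. A main machine is adjacent to all tasks. At time $1$ a task arrives that it accepts surely, with reward $m$. At each of the times $2,\dots,N+1$ a task of a new type arrives with probability $\Delta/N$. The main machine accepts it with a small probability $q$, with reward $1/q$. Each type also has a private backup machine, which accepts surely and earns $1-\eta$ times the expected reward of an offer to the main machine. Using only backups shows that $\OPT\ge(1-\eta)(m+\Delta)$.

The LP can give the main machine a fraction $1-q\Delta$ of the first task and all later tasks. This has value $m+\Delta-q\Delta m$. A solution that earns $y$ on the backups has value at most $m+\Delta-\eta y$. So every optimal solution has $y\le q\Delta m/\eta$, and OMLA earns at most this much on the backups.

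On the main machine, any online policy earns at most $m$. Taking the first task blocks all others. If it is not taken, each later offer earns $1$ in expectation, and either uses a unit of budget or blocks the remaining tasks. There are then at most $\min\{Q,\Delta\}$ offers.

Letting $q\to0$ and then $\eta\to0$ bounds the ratio of OMLA by $m/(m+\Delta)$. As $N\to\infty$, the variable $Q$ tends to a Poisson variable with mean $\Delta$, and $m\to\Delta(1-g)$. Stirling's formula gives $g=\Theta(1/\sqrt\Delta)$.\qed

\end{document}
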